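# Distributionally Robust Multiclass Classification: Which Regularizers It Gives and Why the Metric Must Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary logistic regression, every norm penalty is the exact effect of Wasserstein *Distributionally Robust Optimization (DRO)*. We show that this equivalence fails for *Multiclass Logistic Regression (MLR)* with $K$ classes, and we measure the statistical cost. We first characterize the penalties that ambiguity sets of any kind can produce. For $K\ge4$ these exclude the spectral, Frobenius and nuclear norms. With Euclidean normalization, the largest attainable penalty comes, up to a constant, from a Wasserstein ball whose metric is optimized together with the classifier. We then prove that learning the metric can save a factor $K$ in sample size, up to logarithms. On a separable low-rank problem with $K$ features, a learned metric reaches vanishing loss from $\tilde O(K)$ samples. With any fixed norm, whatever the Wasserstein order, label cost and radius, the loss remains close to that of guessing with almost $K^2$ samples. Finally, under class imbalance, every transport cost that treats the labels alike, learned or not, can fail with exponentially more samples than weight decay needs.

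## 1. Introduction

We study the relation between distributional robustness and regularization when there are many classes. For scalar outputs, robustness to perturbations measured in a norm amounts to a penalty by the dual norm [2, 3, 4], and approximate versions of this hold in great generality [5].

Chen, Hao and Paschalidis [1] carried this program to MLR; see also [6]. They bounded the Wasserstein objective using an induced matrix norm, argued that the regularizer should reflect the correlation among the responses, and used a learned metric in their experiments. Their work raises two questions. Which matrix regularizers really are forms of robustness? And does robustness let the classes share statistical strength, as nuclear norm regularization does [11, 12]?

Our answers are as follows.

(i) We characterize the penalties that equal a DRO objective at every regularization strength, allowing arbitrary ambiguity sets. The usual matrix norms miss this class by a factor of order at least $\sqrt K$.

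(ii) Wasserstein DRO over a fixed norm can need nearly as many samples as there are coefficients, even when the classes share a very low-dimensional representation. Optimizing the metric within the DRO objective is a convex problem and removes this defect.

(iii) Under class imbalance, no transport cost that treats the labels alike can replace weight decay, even if it is chosen with knowledge of the true distribution.

The closest work to (i) is that of Bertsimas and Copenhaver [7], who determine when robustification and regularization agree in linear and matrix regression under deterministic uncertainty. Maximum entropy duality reproduces the *minimizers* of regularized problems with moment-based ambiguity sets [8]. Lower bounds such as (ii) and (iii) must therefore restrict the ambiguity set.

Learned transport costs appear in [1, 9], and optimization over Mahalanobis metrics in [10, 11]. The penalty we arrive at is a 2-summing norm [14], related to the max-norm [13], and our upper bound adapts the low-rank approximation argument used for that norm. Saunshi et al. [15] prove a separation of a similar spirit to (ii) for meta-learning. We know of no earlier sample complexity lower bound for multiclass DRO that is uniform over ground norms, orders and radii.

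Section 2 gives the characterization, Section 3 the out-of-sample bounds, and Section 4 the two separations. Section 5 concludes. All proofs are in the Supplement.

**Notational convention.** A prime denotes the transpose, $e_k$ a coordinate vector, and $[K]=\{1,\dots,K\}$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For sample size $N$, we put $L=\log(NK)$.

## 2. Problem Formulation

For $B=[w_1\cdots w_K]\in\mathbb R^{p\times K}$, the log-loss and its growth at infinity are
$$h_B(x,k)=\log\sum_{j}e^{(w_j-w_k)'x},\qquad \tau_B(u,k)=\max_j\,(w_j-w_k)'u .$$
They satisfy
$$\tau_B\le h_B\le\tau_B+\log K,\qquad h_B(x+u,k)\le h_B(x,k)+\tau_B(u,k).\tag{1}$$
Neither changes when one vector is added to all columns. We call $B$ *centered* if its columns sum to zero.

Let $\hat{\mathbb P}_N$ be the empirical distribution of $(x_i,y_i)_{i\le N}$, and let $\hat{\mathcal R}(B)$ be the average loss. DRO with ambiguity set $\Omega$ minimizes
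$$F_\Omega(B)=\sup_{\mathbb Q\in\Omega}\mathbb E^{\mathbb Q}h_B .$$

In this section every class occurs in the sample. For the order-1 Wasserstein ball of radius $\epsilon$, with ground norm $\|\cdot\|$ and labels held fixed,
$$F_\Omega(B)=\hat{\mathcal R}(B)+\epsilon\max_{j,k}\|w_j-w_k\|_* .\tag{2}$$
The upper bound follows from (1), and it is approached by moving a mass $t\to0$ over a distance $\epsilon/t$. This is the value that [1] reaches, following [16], before bounding it by a matrix norm.

Could another ambiguity set produce the matrix norm itself? Call a seminorm $\Psi$ on $\mathbb R^{p\times K}$ *realizable* if for every $\epsilon>0$ some set of distributions $\Omega$ satisfies $F_\Omega=\hat{\mathcal R}+\epsilon\Psi$ identically.

**Theorem 2.1.** *The following are equivalent.*

(a) *$\Psi$ is realizable.*

(b) *$\Psi(B)\le\sum_{l=1}^m\Psi(B_l)$ whenever $\tau_B\le\sum_{l=1}^m\tau_{B_l}$ pointwise.*

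(c) *$\Psi(B)=\sup_{\mu\in\mathcal M}\int\tau_B\,d\mu$ for some family $\mathcal M$ of finite positive measures on $S^{p-1}\times[K]$.*

In particular, realizability does not depend on the sample. Since $\tau_B(\cdot,k)$ is the support function of $\operatorname{conv}\{w_j\}-w_k$, condition (b) is monotonicity under containment in Minkowski sums. For $K=2$, every norm of $w_1-w_2$ qualifies.

**Remark: a learned metric.** For $W\succ0$, the ground norm $\|W^{1/2}x\|_2$ gives the penalty $D_W(B)=\max_{j,k}\|W^{-1/2}(w_j-w_k)\|_2$ in (2). Minimizing also over metrics of unit trace gives
$$\min_B\ \hat{\mathcal R}(B)+\epsilon\,\Gamma(B),\qquad \Gamma(B)=\inf_{W\succ0,\ \operatorname{tr}W=1}D_W(B).\tag{3}$$
Letting $W$ approach a multiple of the projector onto the range of $B$, or a multiple of $BB'$, shows that
$$\Gamma(B)\le\sqrt{\operatorname{rank}B}\;D_I(B),\qquad \Gamma(B)\le\sqrt2\,\|B\|_F.\tag{4}$$

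**Theorem 2.2.** (a) *$\Gamma$ is a realizable seminorm. Every realizable $\Psi$ with $\Psi(ve_1')=\|v\|_2$ for all $v$ satisfies*
$$\tfrac12D_I\le\Psi\le\sqrt{2\pi}\,\Gamma .$$
*The upper bound needs only $\Psi(ve_1')\le\|v\|_2$.*

(b) *Let $\|\cdot\|_S$ be a Schatten norm. If $K\ge4$, no realizable seminorm equals $\|\cdot\|_S$ on centered matrices. If a realizable $\Psi$ satisfies $\|B\|_S/\kappa\le\Psi(B)\le\|B\|_S$ on them, then $\kappa\ge\sqrt{K-1}/4$.*

By (a) and (4), the largest realizable penalty below the Frobenius norm and the largest one below the nuclear norm both equal $\Gamma$ up to absolute constants.

## 3. Out-of-Sample Performance

We now compare estimators. Fix a norm on $\mathbb R^p$. For a nonempty family $\mathcal A$ of laws on $[0,\infty)\times\{0,1\}$, let $\Omega$ consist of the laws of all $(\tilde x,\tilde y)$ that can be coupled with $(x,y)\sim\hat{\mathbb P}_N$ so that
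$$\big(\|\tilde x-x\|,\ \mathbf 1\{\tilde y\ne y\}\big)\ \text{ has a law in }\mathcal A .$$
We call such a set *radial*. Examples are the Wasserstein balls of every order in $[1,\infty]$ for the distance $\|\tilde x-x\|+M\mathbf 1\{\tilde y\ne y\}$, with $M\in[0,\infty]$. These include the balls of [1] and adversarial training.

Suppose that the labels depend on a hidden $d$-dimensional subspace:
$$x_i=V\xi_i+(I-VV')g_i .\tag{5}$$
Here $V\in\mathbb R^{p\times d}$ has uniformly random orthonormal columns, and the $g_i$ are independent standard Gaussian vectors, independent of $V$. The pairs $(\xi_i,y_i)\in\mathbb R^d\times[K]$ are fixed. Put $n=N/K$.

**Assumption A.** Each class has between $n/2$ and $2n$ samples, $d\le L$, and $\|\xi_i\|_2\le2\sqrt L$ for all $i$.

**Assumption B.** For all $j,k\in[K]$ and $\theta\in\mathbb R^d$, we have $\frac1N\sum_{i:\,y_i\notin\{j,k\}}|\theta'\xi_i|\ge\|\theta\|_2/4$.

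These say that the classes are balanced and that the latent vectors are bounded and spread out. They place no other restriction on the labeling rule. Write $w^\perp=(I-VV')w$. For centered $B$, the average weights on the signal and on the noise are
$$\sigma(B)=\frac1K\sum_k\|V'w_k\|_2,\qquad \nu(B)=\frac1K\sum_k\|w_k^\perp\|_2 .$$

**Theorem 3.1.** *Fix any norm on $\mathbb R^p$. Suppose that Assumptions A and B hold and that $p\le N\le cKp/L^2$. With probability at least $1-C/(NK)$, simultaneously for all radial sets $\Omega$, every centered minimizer $B$ of $F_\Omega$ satisfies*
$$\sigma(B)\le C\sqrt L\;\nu(B).$$

The order, label cost and radius may thus be tuned on the true distribution. By a union bound, the norm may also be selected from any fixed list of $o(NK)$ norms.

The learned metric behaves differently. Let $\mathcal R(B)$ denote the expected loss under the true distribution.

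**Theorem 3.2.** *Let the sample be i.i.d. from any distribution with $\Lambda=\mathbb E\|\frac1N\sum_ix_ix_i'\|_2<\infty$. Let $0<\alpha<1$, and let $\hat B$ solve (3) with*
$$\epsilon\ge\frac{CL^2}{\alpha}\sqrt{\frac{\Lambda(K+p)}N}.$$
*With probability at least $1-\alpha$,*
$$\mathcal R(\hat B)\le\hat{\mathcal R}(\hat B)+\epsilon\Gamma(\hat B)\le\inf_B\big\{\mathcal R(B)+2\epsilon\Gamma(B)\big\}.$$

By (4), competing with classifiers of rank $d$ takes $\tilde O(d(K+p))$ samples when $\Lambda$, $D_I(B)$ and the accuracy are fixed.

## 4. DRO-MLR with Many Classes

The two theorems give nearly the largest possible difference in loss, since uniform guessing has loss $\log K$.

**Theorem 4.1.** *For every $\eta>0$ there are a constant $a$ and an infinite sequence of $K$ with the following property. There is a problem of the form (5) with $p=K$, identity feature covariance, and equiprobable classes that are linearly separable in a hidden subspace of dimension at most $\log K$. If*
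$$K(\log K)^a\le N\le K^2/(\log K)^3,$$
*then, for any fixed norm, with probability $1-o(1)$ over $V$ and the i.i.d. sample:*

(a) *every minimizer $B$ for every radial ambiguity set has $\mathcal R(B)\ge(1-\eta)\log K$;*

(b) *the solution of (3), with a radius depending only on $N$ and $K$, has loss and error rate $o(1)$.*

Learning the metric does not recover all the power of regularization. Let $p=1$, let $x=\pm1$ be uniform, and draw $y$ from the MLR model with
$$B^*=(\log K,\,-\log K,\,0,\dots,0).$$
Each value of $x$ has one frequent label, of probability about $1/2$, and many rare ones. Consider any transport cost
$$l_0(x,\tilde x)+l_1(x,\tilde x)\,\mathbf 1\{\tilde y\ne y\},\tag{6}$$
where $l_0,l_1$ are measurable with values in $[0,\infty]$ and $l_0(x,x)=0$. Let $\Omega$ be the set of laws reachable from $\hat{\mathbb P}_N$ at expected cost at most $\epsilon$.

**Theorem 4.2.** *Suppose $C\le N\le c\sqrt K$. With probability at least $0.9$, the following holds simultaneously for all costs (6) and all $\epsilon\ge0$: either $B=0$ minimizes $F_\Omega$, or every minimizer satisfies $\mathcal R(B)\ge\mathcal R(B^*)+c$.*

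*In contrast, the minimizer of $\hat{\mathcal R}(B)+\|B\|_F^2/(\sqrt N\log K)$ has expected excess loss at most $6\log K/\sqrt N$.*

The classifier $B=0$ has excess loss of order $\log K$. Thus weight decay succeeds with $O(\log^2K)$ samples, while DRO still fails with $c\sqrt K$.

## 5. Conclusion

With many classes, DRO over a fixed norm, DRO over a learned metric, and regularization have different statistical power. A learned Mahalanobis metric gives essentially the strongest realizable penalty and lets the classes share a representation. Even so, it cannot imitate weight decay on rare classes.

Theorem 3.1 does not cover costs that depend on the position of a sample, and neither lower bound covers costs that distinguish individual labels. We have not optimized the logarithmic factors.

## 6. Supplementary Material

### 6.1 Omitted Lemmas

The first lemma combines the Chevet–Gordon inequalities [17] with Gaussian concentration. For the Euclidean ball it gives the usual bounds on singular values.

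**Lemma 6.1.** *Let $T$ be a compact, symmetric, convex subset of the Euclidean unit ball of $\mathbb R^p$, with Gaussian width $\omega(T)=\mathbb E\sup_{w\in T}g'w$. Let $G$ be an $m\times p$ standard Gaussian matrix. With probability at least $1-2e^{-t^2/2}$, every unit vector $\theta$ satisfies*
$$\Big|\sup_{w\in T}\theta'Gw-\omega(T)\Big|\le\sqrt m+t .$$

The second lemma shows that, in any fixed norm, memorizing a class is much cheaper than using the hidden subspace.

**Lemma 6.2.** *Under the hypotheses of Theorem 3.1, the norm can be multiplied by a deterministic constant so that the following hold with probability at least $1-C/(NK)$.*

(a) *$\|w\|_*\ge\|V'w\|_2-\|w^\perp\|_2$ for all $w$.*

(b) *Put $A=\sqrt{p/n}/23$. There are vectors $m_k$ with $\|m_k\|_*\le1$ such that $m_k'x_i=A$ if $y_i=k$, and $|m_k'x_i|\le4\sqrt L$ otherwise.*

(c) *$\frac1N\sum_i|g_i'w|\le3\|w\|_2$ for all $w$, and $\|\sum_{i:y_i=k}g_i\|_2\le2\sqrt{np}$ for all $k$.*

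*Proof.* By continuity, we can scale the norm so that
$$T=\{w:\|w\|_2\le1,\ \|w\|_*\le1\}$$
has width $\sqrt p/4$. We use Gaussian deviations of size $t=2\sqrt L$ throughout. Each fails with probability at most $2(NK)^{-2}$, and we use $O(NK)$ of them. Note that $1\le n\le cp/L^2$.

(a) Represent $V'=(GG')^{-1/2}G$, where $G$ is a $d\times p$ standard Gaussian matrix. Lemma 6.1 gives
$$\sup_{w\in T}\|V'w\|_2\le\frac{\sqrt p/4+3\sqrt L}{\sqrt p-1-3\sqrt L}\le\frac12 .$$
By homogeneity,
$$2\|V'w\|_2\le\max(\|w\|_2,\|w\|_*)\le\|V'w\|_2+\|w^\perp\|_2+\|w\|_* .$$

(b) Let $X_k,G_k,\Xi_k$ have rows $x_i',g_i',\xi_i'$ for the samples of class $k$. By Lemma 6.1, the support function of $G_kT$ is at least $\sqrt p/8$ on unit vectors. The matrix $X_k-G_k=(\Xi_k-G_kV)V'$ has operator norm at most $C\sqrt{nL}\le\sqrt p/16$.

Hence the convex set $X_kT$ contains the Euclidean ball of radius $\sqrt p/16$, and so it contains $(A,\dots,A)$. Let $m_k\in T$ be the preimage of least Euclidean norm, or zero if none exists.

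Given $V$, the vector $m_k$ is independent of $g_i$ for $y_i\ne k$. For such $i$, the Gaussian tail bound gives
$$|m_k'x_i|\le\|\xi_i\|_2+|g_i'm_k^\perp|\le4\sqrt L .$$

(c) The matrix with rows $g_i'$ has operator norm at most $\sqrt N+\sqrt p+t\le3\sqrt N$. Each class sum has norm at most $\sqrt{2n}(\sqrt p+t)\le2\sqrt{np}$. ∎

### 6.2 Omitted Proof of Theorem 2.1

(a)⇒(b). If $\tau_B\le\sum_{l\le m}\tau_{B_l}$, then (1) gives
$$h_{tB}\le\log K+\frac1m\sum_lh_{tmB_l}\qquad(t>0).$$
The same inequality therefore holds for $F_\Omega$. Substitute $F_\Omega=\hat{\mathcal R}+\epsilon\Psi$, divide by $t$, and let $t\to\infty$:
$$\mathbb E^{\hat{\mathbb P}_N}\tau_B+\epsilon\Psi(B)\le\sum_l\Big(\mathbb E^{\hat{\mathbb P}_N}\tau_{B_l}+\epsilon\Psi(B_l)\Big).\tag{7}$$
Now divide by $\epsilon$ and let $\epsilon\to\infty$.

(b)⇒(c). We will use the identity
$$\tau_B(u,k)+\tau_{-B}(u,k)=\max_{j,l}\,(w_j-w_l)'u,\tag{8}$$
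whose right side is $|v'u|$ when $B=ve_1'$. For continuous $f$ on $S^{p-1}\times[K]$, put
$$\bar\Psi(f)=\inf\Big\{\sum_l\Psi(B_l):\ f\le\sum_l\tau_{B_l}\Big\}.$$
This is finite, because (8) expresses $\|u\|_1\ge1$ as such a sum. It is sublinear and vanishes on nonpositive functions. By (b), $\bar\Psi(\tau_B)=\Psi(B)$.

For each $B_0$, the Hahn–Banach theorem gives a linear functional $\mu\le\bar\Psi$ with $\mu(\tau_{B_0})=\Psi(B_0)$. It is positive, so it is a finite measure. Take these measures as $\mathcal M$.

(c)⇒(a). Choose a sample $x_{(k)}$ from each class. For $\mu\in\mathcal M$ and small $t>0$, move mass $t\,\mu(du,k)$ from $(x_{(k)},k)$ to $(x_{(k)}+\epsilon u/t,k)$. The expected loss changes by
$$t\int\big[h_B(x_{(k)}+\epsilon u/t,k)-h_B(x_{(k)},k)\big]\,d\mu .$$
By (1), this is at most $\epsilon\int\tau_B\,d\mu$, and it tends to that value as $t\to0$. Let $\Omega$ consist of all the resulting distributions. ∎

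### 6.3 Omitted Proof of Theorem 2.2

(a) The number $D_W(B)$ is the least $D$ for which $\tau_B(u,k)\le D\|W^{1/2}u\|_2$ everywhere. Suppose $\tau_B\le\sum_l\tau_{B_l}$. Choose metrics $W_l$ of unit trace and numbers $D_l>D_{W_l}(B_l)$. With $W=\sum_lD_lW_l/\sum_lD_l$, concavity of the square root gives
$$\tau_B(u,k)\le\sum_lD_l\|W_l^{1/2}u\|_2\le\Big(\sum_lD_l\Big)\|W^{1/2}u\|_2 .$$
Thus $\Gamma$ satisfies Theorem 2.1(b). It is absolutely homogeneous, and it is subadditive because $\tau_{B_1+B_2}\le\tau_{B_1}+\tau_{B_2}$.

Now let $\Psi$ be realizable. For $v=w_j-w_k$, identity (8) gives $\tau_{ve_1'}\le\tau_B+\tau_{-B}$. Hence $\|v\|_2\le2\Psi(B)$, which is the lower bound.

For the upper bound, (8) shows that every $\mu\in\mathcal M$ satisfies $\int|v'u|\,d\mu\le2\|v\|_2$ for all $v$. For standard Gaussian $g$ and $\operatorname{tr}W=1$, it follows that
$$\int\tau_B\,d\mu\le D_W(B)\sqrt{\frac\pi2}\;\mathbb E\int|g'W^{1/2}u|\,d\mu\le\sqrt{2\pi}\,D_W(B)\,\mathbb E\|W^{1/2}g\|_2\le\sqrt{2\pi}\,D_W(B).$$

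(b) Fix a unit vector $v$. Every Schatten norm of $va'$ equals $\|a\|_2$. Padding with zeros, take
$$a=(1,1,-1,-1),\qquad a_1=(2,0,0,-2),\qquad a_2=(0,2,-2,0).$$
Since $a_1+a_2=2a$, with $z=v'u$ we have
$$\tau_{va_1'}(u,k)+\tau_{va_2'}(u,k)=4|z|-2(e_k'a)z\ge3|z|-3(e_k'a)z=3\tau_{va'}(u,k).$$
Theorem 2.1(b) would then give $6\le4\sqrt2$, which is false. If $N<p$, we can take $v$ orthogonal to the sample, and (7) rules out equality at every single $\epsilon>0$.

For the second claim, let $a\in\{0,\pm1\}^K$ have sum zero and at most one zero entry. Then $\tau_{va'}\le2|v'u|$, so (8) gives $\Psi(va')\le4\Psi(ve_1')$. By Theorem 2.1(b), centering does not change $\Psi$, so $\Psi(ve_1')\le1$. Since $\|a\|_2\ge\sqrt{K-1}$, the bound on $\kappa$ follows. ∎

### 6.4 Omitted Proof of Theorem 3.1

Rescaling the norm does not change the family of radial sets, so we work on the event of Lemma 6.2. Suppose a centered minimizer $B$ has $\sigma>C_0\sqrt L\,\nu$, where $C_0$ is a large constant. We show that a memorizing classifier has a smaller objective. The range of $N$ forces $K\ge L^2/c$, so we may assume $K\ge8$.

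The worst losses at distance $\rho$, without and with a change of label, are
$$H_0^B(i,\rho)=\max_{\|\delta\|=\rho}h_B(x_i+\delta,y_i),\qquad H_1^B(i,\rho)=\max_{\|\delta\|=\rho}\ \max_{k\ne y_i}h_B(x_i+\delta,k).$$
Define the convex functions
$$\phi_0(a)=\log\big(1+(K-1)e^{-a}\big),\qquad \phi_1(a)=\log(e^a+K-1).$$
Let $\bar w_i$ be the mean of the $w_j$ with $j\ne y_i$, and put
$$a_i=(w_{y_i}-\bar w_i)'x_i=\frac K{K-1}w_{y_i}'x_i,\qquad \bar a=\frac1N\sum_ia_i,\qquad \beta=\frac{\sigma}{100}.$$

*Step 1: the label is kept.* Jensen's inequality over the other classes gives $H_0^B(i,\rho)\ge\phi_0(a_i-\rho\|w_{y_i}\|_*)$. By Assumption A and Lemma 6.2(a),
$$\frac1N\sum_i\|w_{y_i}\|_*\ge\frac{\sigma-\nu}2\ge\beta .$$
Since $\phi_0$ is convex and decreasing,
$$\frac1N\sum_iH_0^B(i,\rho)\ge\phi_0(\bar a-\rho\beta).\tag{9}$$

*Step 2: the label is changed.* Fix $i$. For $k\ne y_i$, put $z_k=(\bar w_i-w_k)'x_i$. These numbers have mean zero, and Jensen's inequality gives $h_B(x_i,k)\ge\phi_1(a_i)+z_k$.

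The gradient of $h_B(\cdot,k)$ at $x_i$ is $v_i-w_k$, where $v_i$ is the softmax average of the columns. By convexity in $x$,
$$H_1^B(i,\rho)\ge\phi_1(a_i)+\max_{k\ne y_i}\big\{z_k+\rho\|v_i-w_k\|_*\big\}.$$
Taking means over labels other than $y_i$, the maximum is at least each of
$$\max_kz_k\ge\tfrac14\operatorname*{mean}_{j,k}|z_j-z_k|,\qquad \rho\operatorname*{mean}_k\|v_i-w_k\|_*\ge\tfrac\rho2\operatorname*{mean}_{j,k}\|w_j-w_k\|_* .$$
Averaging these two bounds gives
$$H_1^B(i,\rho)\ge\phi_1(a_i)+\frac1{8K^2}\sum_{j,k\ne y_i}\Big(|(w_j-w_k)'x_i|+\rho\|w_j-w_k\|_*\Big).$$

We now average over $i$. Fix $j,k$ and put $w=w_j-w_k$. At least half of the samples have $y_i\notin\{j,k\}$. Assumption B and Lemma 6.2(c) give
$$\frac1N\sum_{i:\,y_i\notin\{j,k\}}|w'x_i|\ge\tfrac14\|V'w\|_2-3\|w^\perp\|_2 .$$
Over all pairs $j,k$, the mean of $\|V'w\|_2$ is at least $\sigma$, since $B$ is centered. The mean of $\|w^\perp\|_2$ is at most $2\nu$. Using Lemma 6.2(a) and $\nu\le\sigma/120$, we obtain
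$$\frac1N\sum_iH_1^B(i,\rho)\ge\phi_1(\bar a)+(1+\rho)\frac\sigma{40}.\tag{10}$$

*Step 3: the competitor.* Assumption A and Lemma 6.2(c) imply
$$|\bar a|\le C\big(\sqrt L\,\sigma+\sqrt{p/n}\,\nu\big).$$
Put $t=(\bar a+\beta)/A$ and $\Delta=t\,[m_1\cdots m_K]$. For small $c$ and large $C_0$,
$$4\sqrt L\,|t|\le C\big(L\sqrt{n/p}\,\sigma+\sqrt L\,\nu\big)\le\beta/2 .$$

At each training point, $\Delta$ gives the correct class the score $\bar a+\beta$, and every other class a score in $[-\beta/2,\beta/2]$. A displacement of length $\rho$ changes each score by at most $\rho\beta/2$. The log-loss is 2-Lipschitz in the maximum norm of the scores, and $\phi_1$ is 1-Lipschitz. Hence, for every $i$ and $\rho$,
$$H_0^\Delta(i,\rho)\le\phi_0(\bar a+\beta/2-\rho\beta),\qquad H_1^\Delta(i,\rho)\le\phi_1(\bar a)+(2+\rho)\beta .$$

Compare these with (9) and (10). By convexity of $\phi_0$, for $b\in\{0,1\}$ and all $\rho\ge0$,
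$$\max_iH_b^\Delta(i,\rho)+\gamma\le\frac1N\sum_iH_b^B(i,\rho),$$
where $\gamma=\min\{\beta/2,\ \phi_0(\bar a)-\phi_0(\bar a+\beta/2)\}>0$.

Take any law of $(\rho,b)$ in $\mathcal A$. Every coupling with this law gives $\Delta$ an expected loss of at most $\mathbb E\max_iH_b^\Delta(i,\rho)$. Against $B$, the adversary may draw $(\rho,b)$ independently of $i$ and then respond optimally. This attains $\mathbb E\frac1N\sum_iH_b^B(i,\rho)$.

Therefore $F_\Omega(\Delta)+\gamma\le F_\Omega(B)$. Since $F_\Omega(B)\le F_\Omega(0)=\log K$ is finite, this contradicts the minimality of $B$. ∎

### 6.5 Omitted Proof of Theorem 3.2

It suffices to prove
$$\mathbb E\sup_{\Gamma(B)>0}\frac{|\hat{\mathcal R}(B)-\mathcal R(B)|}{\Gamma(B)}\le CL^2\sqrt{\frac{\Lambda(K+p)}N}.\tag{11}$$
Markov's inequality then gives $|\hat{\mathcal R}-\mathcal R|\le\epsilon\Gamma$ everywhere with probability at least $1-\alpha$, and both claims follow.

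By symmetrization, the left side of (11) is at most twice the expected Rademacher complexity of the functions
$$f_{t,B}=(h_{tB}-\log K)/t,\qquad t>0,\quad \Gamma(B)<1,\quad w_1=0 .$$
Condition on the sample, and scale it so that $\hat\Sigma=\frac1N\sum_ix_ix_i'$ has operator norm at most one. Put
$$\|B\|_X^2=\frac1N\sum_i\max_k(w_k'x_i)^2 .$$
For every $t$, the map $B\mapsto f_{t,B}$ is 2-Lipschitz from this seminorm to $L^2(\hat{\mathbb P}_N)$.

Write $w_k=W^{1/2}a_k$, with $\operatorname{tr}W=1$ and $\|a_k\|_2\le1$. Then $\|B\|_X^2\le\operatorname{tr}(W\hat\Sigma)\le1$. For independent standard Gaussian vectors $g_1,\dots,g_m$, define
$$\tilde w_k=\sqrt{\frac\pi2}\;\frac{\|a_k\|_2}m\sum_{l=1}^m\operatorname{sign}(a_k'g_l)\,W^{1/2}g_l .$$
The matrix $\tilde B$ has rank at most $m$ and mean $B$. Each $(\tilde w_k-w_k)'x_i$ is sub-Gaussian with parameter $C\|W^{1/2}x_i\|_2/\sqrt m$. Hence
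$$\mathbb E\|\tilde B-B\|_X^2\le C(\log K)/m .$$
For $1/N\le\delta\le1$, every $B$ in the class is therefore within $\delta$ of a matrix of rank at most $m=\lceil CL/\delta^2\rceil$ and seminorm at most $2$.

Note that $\|B\|_X\le\|\hat\Sigma^{1/2}B\|_F\le\sqrt K\,\|B\|_X$ for every $B$. The $p\times K$ matrices of rank at most $m$ and Frobenius norm at most $2\sqrt K$ have a $\delta$-net of size $(C\sqrt K/\delta)^{Cm(K+p)}$ [18, Lemma 3.1]. So our matrices $B$ have a $C\delta$-net in $\|\cdot\|_X$ of logarithmic size at most $C(K+p)L^2/\delta^2$.

It remains to discretize $t$. For each net point, convexity shows that $f_{t,B}(x_i,y_i)$ is nondecreasing in $t$. Its absolute value is at most $2\max_k|w_k'x_i|$. Thus the curve $t\mapsto f_{t,B}$ has length at most $C\sqrt N$ in $L^2(\hat{\mathbb P}_N)$, and covering it adds at most $CL$ to the entropy.

Dudley's entropy integral, truncated at scale $1/N$, now bounds the Rademacher complexity by $CL^2\sqrt{(K+p)/N}$. Undoing the scaling and taking expectations proves (11). ∎

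### 6.6 Omitted Proof of Theorem 4.1

*The problem.* Fix an integer $q\ge\max(5,5/\eta)$. Let $m\to\infty$, and put $b=m^q$ and $K=p=b^m$. The label $y$ is uniform on $\mathbb Z_b^m$, and its latent vector is
$$\xi_y=\sqrt2\,\big(\cos(2\pi y_l/b),\ \sin(2\pi y_l/b)\big)_{l\le m}\in\mathbb R^{2m}.$$
Take $a=4q+12$. For large $m$, we have $2m\le\log K\le L\le m^2$.

The vector $\xi_y$ has identity covariance and squared norm $2m$. Independence of its $m$ blocks gives $\mathbb E(\theta'\xi_y)^4\le3\|\theta\|_2^4$, so Hölder's inequality gives $\mathbb E|\theta'\xi_y|\ge\|\theta\|_2/\sqrt3$.

Assumption A holds with probability $1-o(1)$ by the Chernoff bound. It implies Assumption B, because $\frac12(1/\sqrt3-2\sqrt{2m}/K)\ge\frac14$.

*Part (b).* Take $w_k=b^2L\,V\xi_k$. For $k\ne y$,
$$\xi_y'(\xi_y-\xi_k)\ge4\sin^2(\pi/b)\ge16/b^2 .$$
So the classes are separable and $\mathcal R(B)\le Ke^{-16L}$. By (4), $\Gamma(B)\le2b^2L^2$. Also $\Lambda\le CL$, since $N\ge p$. Theorem 3.2 with $\alpha=1/L$ gives
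$$\mathcal R(\hat B)\le o(1)+Cb^2L^{11/2}\sqrt{K/N}=o(1).$$
The error rate is at most $\mathcal R(\hat B)/\log2$.

*Part (a).* Let $B$ be a centered minimizer, and put $t=\lfloor b/L^2\rfloor\ge1$. For a shift $s\in\{-t,\dots,t\}^m$, define $J_s=\mathbb E(w_{y+s}-w_y)'V\xi_y$. Changing variables and using $1-\cos z\le z^2/2$, we get
$$\frac{J_s+J_{-s}}2=\mathbb E\,w_y'V\Big(\frac{\xi_{y-s}+\xi_{y+s}}2-\xi_y\Big)\ge-\zeta,\qquad \zeta=C\sqrt L\,\sigma/L^4.\tag{12}$$
Jensen's inequality over this box of shifts yields
$$\mathcal R(B)\ge m\log(2t+1)-\zeta\ge\log K-2m\log L-\zeta.\tag{13}$$

We next bound $\zeta$. For a centered Gaussian variable $Z$ and a real number $z$, we have $\mathbb E(z+Z)_+\ge z/2+\mathbb EZ_+$. Since $h_B(x,y)\ge((w_{y+s}-w_y)'x)_+$, this gives
$$\mathcal R(B)\ge\frac{J_s}2+\frac1{\sqrt{2\pi}}\,\mathbb E\|w_{y+s}^\perp-w_y^\perp\|_2 .$$
Averaging over $\pm s$ and using (12) shows that the last expectation is at most $C(\mathcal R(B)+\zeta)$.

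Every element of $\mathbb Z_b^m$ is a sum of at most $CL^2$ such shifts. Since $B$ is centered, it follows that $\nu\le CL^2(\mathcal R(B)+\zeta)$. Theorem 3.1 now gives
$$\zeta\le C\nu/L^3\le C(\mathcal R(B)+\zeta)/L .$$
Hence $\zeta\le C\mathcal R(B)/L$ for large $m$. Finally, $2m\log L\le(4/q)\log K$, so (13) gives $\mathcal R(B)\ge(1-5/q)\log K$. ∎

### 6.7 Omitted Proof of Theorem 4.2

*Weight decay.* For a convex $\rho$-Lipschitz loss, the penalty $\lambda\|B\|_F^2$ gives expected excess loss at most $\lambda\|B^*\|_F^2+2\rho^2/(\lambda N)$ [19, Corollary 13.8]. Here $\rho^2=2$ and $\|B^*\|_F^2=2\log^2K$, which gives the stated bound.

*The sample.* For $s=\pm1$, let $j_s$ be the frequent label at $x=s$. Call the labels $3,\dots,K$ rare. With probability at least $0.9$, all of the following hold:

- No rare label occurs twice, and no sample equals $(-s,j_s)$.
- Each group $H_s$ of samples equal to $(s,j_s)$ has at least $N/5$ members.
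- Each group $S_s$ of samples with $x=s$ and a rare label has at least $N/5$ members.

Write $J_s$ for the set of labels in $S_s$, and $F$ for $F_\Omega$. Suppose a minimizer $B$ has excess loss at most a small constant $\eta_0$. We prove that $F(B)\ge\log K=F(0)$.

Both $F$ and $\mathcal R$ are convex. Both are invariant under permutations within $J_1$, within $J_{-1}$, and within the unseen labels. After averaging and shifting, we may therefore assume that the weights equal some $v_s$ on $J_s$ and zero on the unseen labels.

By Pinsker's inequality, the predicted and true label distributions at each $x$ are within $\sqrt{\eta_0}$ in total variation. Comparing the masses of $j_s$ and of $J_{\pm1}$ with that of the unseen labels gives
$$|s\,w_{j_s}-\log K|\le1,\qquad Ne^{|v_s|}\le\gamma K,\qquad \gamma=C(\sqrt{\eta_0}+N/K).\tag{14}$$
We can make $\gamma$ as small as needed. In particular, $s\,w_{j_s}\ge\max(|v_1|,|v_{-1}|)+2$.

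*An approximate saddle point.* By truncation and Carathéodory's theorem, $F$ is the supremum of the expected losses over finitely supported feasible transport plans. These plans form a convex set.

Fix $\zeta>0$, and apply the minimax theorem [20] on the compact cube $\{B+D:\|D\|_\infty\le1\}$. It gives a plan whose expected loss $f$ satisfies
$$f(B+D)\ge F(B)-\zeta\ge f(B)-\zeta\qquad(\|D\|_\infty\le1).\tag{15}$$
Expectations below refer to this plan. Put
$$T=\mathbb E|\tilde x|,\qquad \delta=\gamma T+\zeta,\qquad Z=x\,\tilde x\,\mathbf 1\{\tilde y=y\}.$$
We show in four steps that $T\le C\delta$.

*Step 1: changed labels.* Call a change of label *proper* if $\tilde y=j_s$ and $s\tilde x<0$ for some $s$. If $\tilde x\ne0$, redirecting any other change to the label of largest loss does not raise its cost, and gains at least $|\tilde x|$. By (15), improper changes therefore contribute at most $\zeta$ to $T$. Let $P_s$ be the contribution of the proper changes to $j_s$.

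*Step 2: rare labels.* Let $D$ equal $s$ on $J_s$ and zero elsewhere. Under $B+D$, the total softmax probability of $J_s$ is at most $C\gamma$ at every $\tilde x$. This follows from (14), by comparison with the unseen labels when $|\tilde x|\le1$ and with a frequent label when $|\tilde x|\ge1$.

By convexity, $f(B+D)-f(B)\le\langle\nabla f(B+D),D\rangle$. So (15) gives $\mathbb E[s\tilde x;\ \tilde y\in J_s]\le C\delta$. With Step 1,
$$\mathbb E[Z;S_s]\le C\delta.\tag{16}$$

*Step 3: frequent labels.* Let $D$ equal $-s$ at $j_s$ and zero elsewhere. When $s\tilde x<0$, the softmax probability of $j_s$ under $B+D$ is at most $2/K\le C\gamma$. The same gradient inequality gives $\mathbb E[s\tilde x;\ \tilde y=j_s]\ge-C\delta$. With Step 1,
$$\mathbb E[Z;H_s]\ge P_s-C\delta.\tag{17}$$

*Step 4: exchanging moves.* Let $Z_H$ and $Z_S$ be independent, with the conditional laws of $Z$ on $H_s$ and on $S_s$. Take mass $1/5$ proportionally from each group, pair it independently, and exchange the two moves whenever $Z_H>Z_S$. A move that kept its label now keeps the label of its new owner. A move that changed its label retains its destination.

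By (6), the cost does not increase. Each exchange raises the loss by
$$(Z_H-Z_S)\,s(w_{j_s}-v_s)\ge Z_H-Z_S .$$
Hence (15) gives
$$\mathbb E(Z_H-Z_S)_+\le5\zeta.\tag{18}$$

*Conclusion.* Together, (16)–(18) bound each of $|\mathbb EZ_H|$, $|\mathbb EZ_S|$, $P_s$ and $\mathbb E|Z_H-Z_S|$ by $C\delta$. By independence and Jensen's inequality, $\mathbb E|Z_H|$ and $\mathbb E|Z_S|$ are also at most $C\delta$.

Adding the contributions of kept and changed labels gives $T\le C(\gamma T+\zeta)$. For small $\gamma$, this means $T\le C\zeta$. Therefore
$$F(B)\ge f(B)\ge\log K-2T\max_k|w_k|\ge\log K-C\zeta\log K .$$
Letting $\zeta\to0$ shows that $B=0$ is also a minimizer. ∎
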